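# Weighted Per-Decision Importance Sampling Without the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling estimators of a policy's value are generally held to need a number of episodes exponential in the horizon. We show that one of the oldest is an exception. The weighted per-decision estimator of Precup, Sutton and Singh (2000) divides by one sum of weights, pooled over all time steps. It was abandoned because it converges to the reward per step rather than to the value. We ask how well it estimates the reward per step, allowing hidden states and assuming bounded differential values. Our main results are that 1) its mean square error from $M$ episodes is $O(1/\log M)$, uniformly over episode lengths and discount rates; 2) when the weights are heavy-tailed, it attains the minimax rate in probability, jointly in sample size, horizon and size of the differential values, with no tuning; and 3) its rescaled error has the same Cauchy limit however the sample size and horizon grow. The step-by-step normalization that replaced it can fail completely unless $M$ is exponential in the horizon. Our results require a known behavior policy, and the lower bound requires episodes of length at most polynomial in $M$.

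## 1. Introduction

In off-policy evaluation, data generated by a *behavior policy* is used to estimate the value of a *target policy*. Precup, Sutton and Singh (2000) studied four importance sampling estimators for this problem. Weights can be attached to whole returns or to single rewards, and in either case the result can be divided by the sum of the weights. Three of the four became standard. The fourth, the weighted per-decision estimator $Q^{PDW}$, was shown to be inconsistent by Thomas (2015), who replaced it by an estimator that normalizes each time step separately (see also Thomas & Brunskill, 2016; Sutton & Barto, 2018, Section 5.9).

The inconsistency is a matter of units. The limit of $Q^{PDW}$ is the value divided by the effective horizon, and in many tasks the horizon is known. In this paper we ask how accurate $Q^{PDW}$ is once that factor is restored.

Existing theory is discouraging. The variance of importance weights typically grows exponentially with time (Glynn, 1994). This *curse of horizon* persists for weighted and per-decision estimators (Liu, Li, Tang & Zhou, 2018; Liu, Bacon & Brunskill, 2020). Without Markov structure, the efficiency bound itself can be infinite (Kallus & Uehara, 2022).

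Two remedies are known. One uses ratios of state distributions, and needs an observed Markov state (Liu et al., 2018; Kallus & Uehara, 2022). The other keeps only a window of recent ratios (Guo, Thomas & Brunskill, 2017). The closest work to ours is that of Hu and Wager (2023), who showed that a well-chosen window gives the minimax rate for the long-run average reward with hidden states. They assume geometric mixing, under which their rate is polynomial, and their lower bound concerns a worst-case pair of policies.

We assume bounded differential values in place of mixing. We find the minimax rate for each pair of policies, as a function of both sample size and horizon, and show that $Q^{PDW}$ attains it unchanged.

## 2. Notation

An episode starts at a fixed state–action pair $x_0=x_*$. It consists of pairs $x_t=(s_t,a_t)$ and rewards $r_{t+1}\in[0,1]$ for $0\le t<T$, where $T$ is finite and may be random. Until Section 5, the environment may depend on the history in any way. We write $\mathcal F_t$ for the history up to and including $a_t$.

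The target policy is $\pi$. The behavior policy $b$ is *soft*: it gives every action positive probability. Expectations are under $b$ unless marked otherwise. We fix $C>1$ with $\sum_a\pi(s,a)^2/b(s,a)\le C$ in every state. For a discount rate $\gamma\in(0,1]$, let

$$\rho(x)=\frac{\pi(x)}{b(x)},\qquad w_t=\prod_{i=1}^t\rho(x_i),\qquad W_t=\gamma^tw_t\,1\{t<T\}.$$

The *value*, the *horizon* (assumed finite) and the *reward per step* of the target policy are

$$Q^\pi=E\sum_tW_tr_{t+1},\qquad H=E\sum_tW_t,\qquad J=Q^\pi/H .$$

If $T$ is fixed, or is independent of the trajectory with a known law, then $H$ is known, and estimating $J$ is equivalent to estimating $Q^\pi$.

The *differential value* of a history is

$$V_t=E_\pi\Big\{\sum_{u=t}^{T-1}\gamma^{u-t}(r_{u+1}-J)\;\Big|\;\mathcal F_t\Big\},$$

so that $V_0=0$. We assume that, for some $B\ge1$,

$$|V_t|\le B\quad\text{whenever }W_t>0. \tag{1}$$

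Often $B$ does not grow with the horizon. Consider a finite Markov environment that is irreducible under $\pi$, with $T$ fixed or independently geometric. Let $J^\pi$ be the long-run average reward, and let $h$ solve the Poisson equation $h(x)=E_\pi\{r_1-J^\pi+h(x_1)\mid x_0=x\}$. If $J$ is replaced by $J^\pi$, the sum defining $V_t$ telescopes and is bounded by $\operatorname{span}(h)$. Taking $t=0$ gives $H|J-J^\pi|\le\operatorname{span}(h)$, and hence $|V_t|\le2\operatorname{span}(h)$. This remains true if part of the state is hidden.

## 3. Importance Sampling Estimators

We observe $M\ge2$ independent episodes, indexed by a superscript $m$. Let $R^m$ be the return and $w^m=w^m_{T^m-1}$ the final weight. The estimators of Precup et al. (2000) are

$$Q^{IS}=\frac1M\sum_mw^mR^m,\qquad Q^{ISW}=\frac{\sum_mw^mR^m}{\sum_mw^m},$$

$$Q^{PD}=\frac1M\sum_{m,t}W^m_tr^m_{t+1},\qquad Q^{PDW}=\frac{\sum_{m,t}W^m_tr^m_{t+1}}{\sum_{m,t}W^m_t}.$$

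By the strong law of large numbers, $Q^{PDW}\to J$. Computing it takes one running weight and two accumulators. The replacement proposed by Thomas (2015) is

$$Q^{CW}=\sum_t\frac{\sum_mW^m_tr^m_{t+1}}{\sum_mw^m_{\min(t,T^m-1)}},$$

where, as is usual, a finished episode keeps its last weight.

The two normalizations treat late time steps very differently. A product of many ratios has mean one, but it is nearly always tiny. After about $\log M$ steps the sample no longer represents the target policy, and all its weights collapse. The estimator $Q^{PD}$ then counts the remaining rewards as zero. With episodes of fixed length, $Q^{CW}$ scales the collapsed weights back up and treats them as reliable. In $Q^{PDW}$ those steps fade from the numerator and the denominator together, leaving an average over the steps about which the data is informative.

## 4. A Bound for Every Horizon

Our first result makes this intuition precise. It needs no Markov property, no mixing, and no condition on how episodes end.

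**Theorem 1** *Under (1), for every integer $n\ge1$,*

$$E\big\{(Q^{PDW}-J)^2\big\}\le4CB^2\Big(\frac1M\sum_{t=0}^{n-1}C^t+\frac1n\Big).$$

*In particular, the mean square error is at most $KB^2/\log M$, where $K$ depends only on $C$.*

Neither $H$ nor $\gamma$ appears in the bound, and $n$ is not a parameter of the estimator. The proof (see appendix) begins with the martingale argument behind the inequality of Hájek and Rényi (1955). Its key step shows that all times from $n$ onward together cost at most $1/n$, however heavy the tails of the weights.

## 5. The Optimal Rate

To obtain the exact rate, we specify how the weights are generated. Fix finite state and action sets, transition probabilities $p(s'|x)$ with no terminal state, and policies $\pi\ne b$. Assume that the set $X$ of pairs with $\pi(x)>0$ contains $x_*$ and is irreducible under $\pi$. After each step the episode continues with probability $\theta<1$, independently of everything else. Thus $H=1/(1-\gamma\theta)$.

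Rewards may still depend on the whole history, as they do when there are hidden states. Let $\mathcal R(B)$ be the class of reward processes satisfying (1). The class $\mathcal R(H)$ contains every reward process.

For $q\ge0$, let $\Lambda(q)$ be the Perron root of the matrix

$$P_q(x,x')=p(s'|x)\,b(x')\,\rho(x')^q,\qquad x\in X,\ x'=(s',a')\in X.$$

The function $\Lambda$ is smooth and log-convex (Kingman, 1961), with $\Lambda(0)\le1=\Lambda(1)$. Its derivative $D=\Lambda'(1)>0$ is the relative entropy of $\pi$ with respect to $b$, averaged over the stationary distribution of $\pi$. Consequently, $\Lambda<1$ on $(0,1)$ and $\Lambda$ increases on $[1,\infty)$.

The $q$th moment of $W_t$ grows at rate $\lambda(q)=\theta\gamma^q\Lambda(q)$. We consider the heavy-tailed case

$$\lambda(2)\ge1+\delta \tag{2}$$

for a fixed $\delta>0$. For small $\delta$, this includes all sufficiently long horizons. Since $\lambda(1)<1$, there is a unique $\kappa\in(1,2)$ with $\lambda(\kappa)=1$. As $H\to\infty$, expansion at $q=1$ gives $\kappa-1\sim1/(DH)$. Define

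$$\varepsilon=\min\Big\{1,\ \frac{B}{M^{1-1/\kappa}\,\min(H,\log M)}\Big\}. \tag{3}$$

From now on, $K$ and $c$ denote positive constants that may change from line to line. They may depend on $p,\pi,b,\delta$, but not on $M,\gamma,\theta,B$.

**Theorem 2** *Assume (2). For every reward process in $\mathcal R(B)$ and every $y>0$,*

$$\Pr\{|Q^{PDW}-J|>y\varepsilon\}\le K/y .$$

*If $M\ge10$, the median of the values of $Q^{PDW}$ on five disjoint groups of $\lfloor M/5\rfloor$ episodes has mean square error at most $K\varepsilon^2$.*

The proof stops each episode when its weight first becomes large. Taking a median is a standard device (Nemirovski & Yudin, 1983). The next theorem shows that no estimator has a better rate.

**Theorem 3** *Assume (2), $1\le B\le H$, and $E\{T\}\le M^k$. For any estimator $\hat J$, even one that knows $p,\pi,b,\gamma,\theta$ and $B$, some reward process in $\mathcal R(B)$ has*

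$$\Pr\{|\hat J-J|\ge c\,\varepsilon\}\ge1/4,$$

*where $c$ may also depend on $k$.*

The proof hides a change in the rewards behind an event that the target policy reaches much more often than the behavior policy does. The lower bound of Hu and Wager (2023) rests on the same principle.

The rate (3) has two regimes. When $H\le\log M$, the estimate $HQ^{PDW}$ of $Q^\pi$ has error of order $BM^{-(1-1/\kappa)}$. When $H\ge\log M$, the error per step is of order $\min(1,B/\log M)$, and longer horizons do no further harm. This second rate is slow, but Theorem 3 shows that improving it requires more assumptions.

## 6. Comparison with the Other Estimators

The other estimators of Section 3 fail even on ordinary Markov problems. Call the rewards *Markov* if the law of $(r_{t+1},s_{t+1})$ depends only on $x_t$. Let $J^b$ be the long-run average reward of the behavior policy.

**Theorem 4** *Take the dynamics of Section 5, with $\gamma=1$, a soft target policy, and fixed Markov rewards. Let $M\to\infty$ and $H/\log M\to\infty$. The following limits hold in probability.*

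*(i) With geometric episode lengths, $Q^{IS}/H$, $Q^{PD}/H$, $Q^{ISW}/H$ and $Q^{CW}/H$ all tend to $0$.*

*(ii) Suppose instead that every episode has length $H$, and that each policy uses the same action probabilities in all states. Then $Q^{IS}/H$ and $Q^{PD}/H$ tend to $0$, while $Q^{ISW}/H$ and $Q^{CW}/H$ tend to $J^b$.*

*In both cases, $Q^\pi/H$ and $Q^{PDW}$ tend to $J^\pi$.*

In case (ii), the two standard weighted estimators evaluate the wrong policy. The proof treats the episodes as experts in an exponential weights algorithm (Cesa-Bianchi & Lugosi, 2006) and shows that weight seldom moves between them.

## 7. Unifying the Two Regimes

The polynomial and logarithmic regimes of (3) are parts of one limit law. Call the policies *non-lattice* if no set $d\mathbb Z$ contains all the sums of $\log\rho$ around the cycles through $x_*$ that are possible under $\pi$.

**Theorem 5** *Take the setting of Section 5, with non-lattice policies and fixed Markov rewards. Suppose that some transition possible under $\pi$ has a non-constant reward. There is a nondegenerate Cauchy distribution such that, whenever $M\to\infty$ and $H\to\infty$,*

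$$\big(M^{1-1/\kappa}-1\big)\big(HQ^{PDW}-Q^\pi\big)$$

*converges to it in distribution. Its location and scale do not depend on how $M$, $\gamma$ and $\theta$ vary.*

If $H/\log M\to\infty$, the theorem says that $Q^{PDW}-J$ is asymptotically a Cauchy variable divided by $(\log M)/D$. This divisor is the effective number of steps over which the estimator averages. For the two behavior policies in the experiments of Precup et al. (2000), $D$ is about $0.19$ and $0.83$, so 1000 episodes correspond to about 36 and 8 steps. Because the limit has infinite variance, the mean square bound in Theorem 2 fails without the median.

The proof uses the implicit renewal method of Goldie (1991), which builds on Kesten (1973). Their theory gives tails of index $\kappa$ for a fixed problem. A logarithmic normalization at index one also occurs for random walks in random environments (Kesten, Kozlov & Spitzer, 1975). The additional work here is to let the index approach one at an arbitrary speed.

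## 8. Conclusions

Pooling the weights over time costs $Q^{PDW}$ a factor of $H$, and it also protects the estimator from long horizons. We proved that $Q^{PDW}$ estimates the reward per step uniformly over horizons, that its rate is minimax when the weights are heavy-tailed, and that its error has a Cauchy limit. Methods that exploit an observed Markov state or geometric mixing can be faster when those assumptions hold. Our results do not show how to estimate $H$ over long horizons when termination depends on the actions, and we have not compared the estimators empirically.

## Appendix

Throughout, let

$$Y=\sum_tW_t(r_{t+1}-J),\qquad N=\sum_mY^m,\qquad U=\sum_{m,t}W_t^m,$$

so that $Q^{PDW}-J=N/U$. By a change of measure from $b$ to $\pi$,

$$Y_t:=E\{Y\mid\mathcal F_t\}=\sum_{u<t}W_u(r_{u+1}-J)+W_tV_t .$$

This martingale starts at $0$ and equals $Y$ from time $T$ onward. Up to an $\mathcal F_t$-measurable term, its increment is $W_t(r_{t+1}-J)+W_{t+1}V_{t+1}$. Since $E\{W_{t+1}^2\mid\mathcal F_t\}\le CW_t^2$,

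$$E\{(Y_{t+1}-Y_t)^2\mid\mathcal F_t\}\le(1+B\sqrt C)^2W_t^2\le4CB^2W_t^2. \tag{4}$$

**Proof of Theorem 1:**
Reveal all the episodes together, one time step at a time. Put

$$N_t=\sum_mY_t^m,\qquad Z_t=\sum_mW_t^m,\qquad U_t=Z_0+\dots+Z_t.$$

Then $U_t$ is known at time $t$, and $U_{t+1}\ge U_t\ge M$. By (4) and the independence of the episodes,

$$E\frac{N_{t+1}^2}{U_{t+1}^2}\le E\frac{N_{t+1}^2}{U_t^2}\le E\frac{N_t^2}{U_t^2}+4CB^2\,E\frac{\sum_m(W_t^m)^2}{U_t^2}.$$

Summing and applying Fatou's lemma gives

$$E\frac{N^2}{U^2}\le4CB^2\sum_{t\ge0}E\frac{\sum_m(W^m_t)^2}{U_t^2}.$$

Term $t$ of this sum is at most $C^t/M$. It is also at most $E\{z_t^2\}$, where $z_t=Z_t/U_t$. It therefore suffices to show that $\sum_{t\ge n}E\{z_t^2\}\le1/n$.

Let $u_t=E\{z_t\}$, so that $u_0=1$. Because $Z_t$ is a supermartingale, for $t\ge1$ we have

$$E\frac{z_t}{1-z_t}=E\frac{Z_t}{U_{t-1}}\le E\frac{Z_{t-1}}{U_{t-1}}=u_{t-1}.$$

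This has two consequences. First, Jensen's inequality gives $u_t/(1-u_t)\le u_{t-1}$, so $u_t\le1/(t+1)$ by induction. Second, $z^2\le z/(1-z)-z$ gives $E\{z_t^2\}\le u_{t-1}-u_t$. Hence

$$\sum_{t\ge n}E\{z_t^2\}\le u_{n-1}\le1/n.$$

For the last assertion, take $n=\lceil\log M/(2\log C)\rceil$. The bound is then at most $4CB^2(n/\sqrt M+1/n)$. $\diamond$

The remaining proofs use the setting of Section 5. We regard each episode as the beginning of an infinite trajectory, so that $w_t$ is defined for all $t$. By (2), $\Lambda(2)\ge(1+\delta)\Lambda(\kappa)$. Hence $\kappa\le\kappa_0$ for a constant $\kappa_0<2$.

**Lemma 1** *Start from any pair in $X$ and let $\tau\ge1$. Let $\sigma=\sigma_\tau$ be the first time that $W_t>\tau$, with $W_\sigma=0$ and $Y_\sigma=Y$ if there is no such time. In (a) and (b), assume (2).*

*(a) $\Pr\{\sigma<\infty\}\le K\tau^{-\kappa}$, and $E\{W_\sigma\}=(\xi\tau)^{1-\kappa}$ for some $\xi\in[1/K,K]$.*

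*(b) For $\kappa<q\le2$, we have $E\sum_{t<\sigma}W_t^q\le K\tau^{q-\kappa}/(\lambda(q)-1)$. Consequently, from $x_*$, $E\{Y_\sigma\}=0$ and $E\{Y_\sigma^2\}\le KB^2\tau^{2-\kappa}$.*

*(c) If $\pi$ is followed forever, the expected first time that $w_t>\tau$ is at most $K(1+\log\tau)$.*

**Proof of Lemma 1:**
Let $\phi_q$ be the positive right eigenvector of $P_q$ with $\phi_q(x_*)=1$. It is smooth in $q$, and $\phi_1\equiv1$. Thus $|\log\phi_q|\le K(q-1)$ on $[1,2]$. With $L_t^{(q)}=W_t^q\phi_q(x_t)$, interpreted as zero when $W_t=0$,

$$E\{L^{(q)}_{t+1}\mid\mathcal F_t\}=\lambda(q)L^{(q)}_t .$$

Up to time $\sigma$, the weights are at most $\tau\max\rho$.

For (a), the martingale $L^{(\kappa)}$ stopped at $\sigma$ is bounded, and it is eventually zero if $\sigma=\infty$. Therefore

$$\phi_\kappa(x_0)=E\{W_\sigma\cdot W_\sigma^{\kappa-1}\phi_\kappa(x_\sigma);\ \sigma<\infty\}.$$

Both claims follow, since $\tau<W_\sigma\le\tau\max\rho$ on this event.

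For (b), summing the expected increments of $L^{(q)}$ gives

$$(\lambda(q)-1)\,E\sum_{t<\sigma\wedge n}L_t^{(q)}\le E\,L^{(q)}_{\sigma\wedge n}\le K\tau^{q-\kappa}E\,L^{(\kappa)}_{\sigma\wedge n}\le K\tau^{q-\kappa}.$$

Let $n\to\infty$. The statements about $Y_\sigma$ follow from the case $q=2$, (2) and (4).

For (c), the Poisson equation gives a bounded $g$ such that $\log w_t-Dt+g(x_t)$ is a martingale under $\pi$. Let $\sigma'$ be the time in question. Optional stopping gives $D\,E_\pi\{\sigma'\wedge n\}\le\log\tau+K$ for every $n$. $\diamond$

**Proof of Theorem 2:**
The error never exceeds $1$, so we may assume that $\varepsilon<1$ and $1\le y<1/\varepsilon$.

We first bound the denominator. Let $n=\min(\lceil H\rceil,\lceil\log M/(2\log C)\rceil)$. Since $n\le2H$, the sum $\sum_{t<n}W_t$ has mean $H(1-(1-1/H)^n)\ge n/3$. Its second moment is at most $n^2C^{n-1}\le n^2\sqrt M$. By Chebyshev's inequality,

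$$\Pr\{U<Mn/6\}\le36/\sqrt M .$$

This is at most $K\varepsilon\le K/y$, because $\varepsilon\ge M^{1/\kappa_0-1}/\log M$ and $\kappa_0<2$.

Now let $\tau=yM^{1/\kappa}$. If $U\ge Mn/6$, an error greater than $y\varepsilon$ requires $|N|>cB\tau$. Unless some episode crosses the level $\tau$, we have $N=\sum_mY^m_\sigma$. Lemma 1 and Chebyshev's inequality give

$$\Pr\{|N|>cB\tau\}\le KM\tau^{-\kappa}+\frac{KMB^2\tau^{2-\kappa}}{B^2\tau^2}\le Ky^{-\kappa}\le K/y .$$

Finally, replacing $M$ by $\lfloor M/5\rfloor$ changes $\varepsilon$ by at most a constant factor. The median errs by more than $y\varepsilon$ only if three of the groups do, which has probability at most $K/y^3$. Integrating this tail gives the mean square bound. $\diamond$

**Proof of Theorem 3:**
Let $\sigma$ be a stopping time of the infinite state–action sequence with $\Pr\{\sigma<T\}\le1/(2M)$. Compare two reward processes. In the first, all rewards are zero. In the second, $r_{t+1}=\eta\,1\{t\ge\sigma\}$, where $\eta\le1$. Put

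$$F_t=E_\pi\{(\gamma\theta)^{(\sigma-t)^+}\mid\mathcal F_t\}.$$

The second process has $J=\eta F_0$ and, before termination, $V_t=\eta H(F_t-F_0)$.

With probability at least $1/2$, the two processes produce identical data. Hence, under one of them, $\hat J$ errs by at least $\eta F_0/2$ with probability at least $1/4$. It remains to choose $\sigma$ and $\eta$ so that (1) holds and $\eta F_0\ge c\varepsilon$.

*Case $H\le\log M$.* Let $\sigma$ be the first time that $\gamma^tw_t>\tau$, where $\tau^\kappa$ is a sufficiently large constant multiple of $M$. Lemma 1(a) gives $\Pr\{\sigma<T\}\le1/(2M)$ and $F_0=E\{W_\sigma\}\ge cM^{1/\kappa-1}$. The choice $\eta=B/H$ meets both requirements.

*Case $H>\log M$.* Let $\tau=2ME\{T\}$, and let $\sigma$ be the first $t$ such that $\rho(x_{u+1})\cdots\rho(x_t)>\tau$ for some $u<t$. For each $u$, these products form a nonnegative martingale of mean one that is independent of $T$. The maximal inequality gives

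$$\Pr\{\sigma<T\}\le\sum_u\Pr\{u<T\}/\tau=1/(2M).$$

Apply Lemma 1(c) to the product beginning at time $t$. After every history,

$$E_\pi\{(\sigma-t)^+\mid\mathcal F_t\}\le n:=K_1\log M,$$

where $K_1$ depends on $k$. Thus $0\le1-F_t\le n/H$, and so $|V_t|\le\eta n$. Take $\eta=\min(1,B/n)$, which is at least $c\varepsilon$. By Jensen's inequality, and because (2) implies $\gamma\theta\ge1/\Lambda(2)$,

$$F_0\ge(\gamma\theta)^n\ge(\gamma\theta)^{K_1H}\ge e^{-K_1/(\gamma\theta)}\ge e^{-K_1\Lambda(2)}.\qquad\diamond$$

**Proof of Theorem 4:**
The last assertion follows from Theorem 1 and the bounds at the end of Section 2.

For the unweighted estimators, let $\sigma'$ be the first time that $w_t>M^2$. With probability at least $1-1/M$, no trajectory reaches this level. By a change of measure, both $E\sum_{t<\sigma'}w_t$ and $E\{Tw_{T-1};\,T\le\sigma'\}$ are at most $E_\pi\sigma'\le K\log M$. Markov's inequality now shows that $Q^{PD}/H$ and $Q^{IS}/H$ tend to zero in both cases.

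*Weighted estimators in (i).* Since $\Lambda(1/2)<1$, there is a $c_0>0$ with $\Pr\{w_t>e^{-c_0t}\}\le Ke^{-c_0t}$. Fix $\eta>0$, and choose $\eta'\in(0,\eta)$ with $(\min\rho)^{\eta'}\ge e^{-c_0\eta/2}$. Each of the following holds with probability tending to one:

- $w^m_t\le e^{-c_0t}$ for all $m$ and all $t\ge\eta H$, because $\log M=o(H)$.
- Some episode has length at most $\eta'H$, because $M\to\infty$.

That short episode makes the denominator of $Q^{ISW}$ at least $e^{-c_0\eta H/2}$. It does the same for every denominator of $Q^{CW}$ with $t\ge\eta H$. Separating the contributions of weights with $t<\eta H$ from the rest, each estimator is at most

$$\eta H+1+Me^{c_0\eta H/2}\sum_{t\ge\eta H}(t+1)e^{-c_0t}=\eta H+1+o(1).$$

Since $\eta$ is arbitrary, (i) follows.

*Weighted estimators in (ii).* The Poisson equation under $b$ gives a bounded $h_b$ and bounded martingale differences $d_{t+1}$ with

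$$r_{t+1}-J^b=d_{t+1}+h_b(x_t)-h_b(x_{t+1}). \tag{5}$$

By Azuma's inequality, $E\max_m|R^m-HJ^b|\le K\sqrt{H\log M}=o(H)$. This settles $Q^{ISW}$, which is a convex combination of the returns.

For $Q^{CW}$, let $Z_t=\sum_mw^m_t$, and let $v_t$ be the probability vector with entries $w^m_t/Z_t$. Then

$$\mathrm{KL}(v_t\|v_{t+1})=\log\frac{Z_{t+1}}{Z_t}-\sum_mv^m_t\log\rho(x^m_{t+1}).$$

The log-ratios are bounded, independent and identically distributed, with mean $\ell$, say. Therefore

$$\sum_{t<H}E\,\mathrm{KL}(v_t\|v_{t+1})=E\log\frac{Z_H}M-H\ell\le E\max_m(\log w^m_H-H\ell)\le K\sqrt{H\log M}.$$

The inequalities of Pinsker and Cauchy–Schwarz give $\sum_{t<H}E\|v_{t+1}-v_t\|_1=o(H)$. Multiply (5) by $v_t^m$, sum over $m$ and $t$, and sum by parts. This yields

$$E|Q^{CW}-HJ^b|\le K\sqrt H+K\sum_{t<H}E\|v_{t+1}-v_t\|_1=o(H).\qquad\diamond$$

**Proof of Theorem 5:**
We use two published results.

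*Key renewal theorem* (Feller, 1971, Chapter XI). Let $S_k$ be a random walk from zero with non-lattice steps of mean $\mu\in(0,\infty)$. Let $g$ be continuous and exponentially decaying in both directions. Then $\sum_{k\ge0}Eg(y+S_k)\to\mu^{-1}\int g$ as $y\to-\infty$.

*Goldie (1991, Theorem 4.1), at index one.* Let $\alpha\ge0$ satisfy $E\alpha=1$ and $E\alpha\log^+\alpha<\infty$, with $\log\alpha$ non-lattice given $\alpha>0$. Let $E|\beta|<\infty$. Suppose that $Y'$ is independent of $(\alpha,\beta)$ and has the same law as $\beta+\alpha Y'$. Then $y\Pr\{|Y'|>y\}$ has a positive limit as $y\to\infty$, unless $\beta$ is almost surely a constant multiple of $1-\alpha$. In that exceptional case $Y'$ is constant.

The proof has three stages.

*Stage 1: the infinite horizon.* For a trajectory starting at $x\in X$, let

$$Y_x^\infty=\sum_tw_t(r_{t+1}-J^\pi)-h(x)+h(x_*).$$

Because $\Lambda<1$ on $(0,1)$, the sum $\sum_tw_t$ has all moments of order less than one. Let $f_x$ be the characteristic function of $Y_x^\infty$, and write $f=f_{x_*}$. We claim that there is a $\zeta$, independent of $x$ and with $\operatorname{Re}\zeta>0$, such that

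$$1-f_x(u)=\zeta u+o(u)\qquad(u\downarrow0). \tag{6}$$

Let $\nu$ be the first $t\ge1$ with $x_t=x_*$. Splitting the sum at $\nu$ gives $Y_x^\infty=\beta+\alpha Y'$, where $\alpha=w_\nu$ and $Y'$ is an independent copy of $Y^\infty_{x_*}$. A change of measure gives $E\alpha=1$. Together with the Poisson equation, it also gives $E\beta=0$.

Setting column $x_*$ of $P_1$ to zero leaves a matrix of spectral radius less than one. By continuity, the same is true of $P_q$ for some $q\in(1,2)$. Thus $E\{w_t^q;\,t<\nu\}$ decays geometrically, and $\alpha,\beta\in L^q$. Now

$$1-f_x(u)=\psi_x(u)+E\{1-f(u\alpha)\},\qquad\psi_x(u):=E\{(1-e^{iu\beta})f(u\alpha)\}. \tag{7}$$

Since $E\beta=0$, we have $|E(1-e^{iu\beta})|\le Ku^q$. Also $|1-f(u)|\le Ku^{q/2}$ and $|1-e^{iu\beta}|\le2|u\beta|^{q/2}$. By Cauchy–Schwarz, $|\psi_x(u)|\le K\min(1,u^q)$.

Take $x=x_*$ and iterate (7). The products $\Pi_k$ of $k$ independent copies of $\alpha$ tend to zero, so $1-f(u)=\sum_{k\ge0}E\psi_{x_*}(u\Pi_k)$. With $g(y)=e^{-y}\psi_{x_*}(e^y)$, a change of measure turns this into

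$$\frac{1-f(u)}u=\sum_{k\ge0}E_\pi\,g(\log u+\log\Pi_k).$$

Under $\pi$, $\log\Pi_k$ is a non-lattice random walk with mean step $DE_\pi\nu$. The key renewal theorem gives (6) for $x_*$, with

$$\zeta=\frac1{DE_\pi\nu}\int_0^\infty\frac{\psi_{x_*}(u)}{u^2}\,du .$$

In particular, $|1-f(u)|\le Ku$ for all $u>0$. Dominated convergence in (7) now gives (6) for every $x$.

Given the states and actions, the rewards are independent. With positive probability, a non-constant reward has positive weight. Hence $Y'$ is not constant, and Goldie's theorem gives it a tail of order $1/y$. The standard inequality

$$\Pr\{|Y'|>2/u\}\le\frac2u\int_0^u(1-\operatorname{Re}f(z))\,dz$$

then forces $\operatorname{Re}\zeta>0$.

*Stage 2: the numerator.* Let $H\to\infty$. Then $\kappa\to1$, and (2) eventually holds with a fixed $\delta$. Condition (1) holds with a fixed $B$. Here $V_t=V^H(x_t)$, where $V^H(x)$ is the difference between the values of $x$ and $x_*$ at discount rate $\gamma\theta$. This difference tends to $h(x)-h(x_*)$ (Puterman, 1994, Section 8.2).

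Let $f_x^H$ be the characteristic function of $\sum_tW_t(r_{t+1}-J)-V^H(x)$, starting from $x$. Since $\sum_tw_t<\infty$, $J\to J^\pi$ and $\gamma,\theta\to1$, we have $f^H_x\to f_x$ uniformly on compact sets.

Put $j=M^{1/\kappa}$. Fix $u>0$ and a small $\eta>0$, and let $\sigma=\sigma_{\eta j}$. Constants in this stage may depend on $u$. By the strong Markov property,

$$1-Ee^{iuY/j}=E\{1-e^{iuY_\sigma/j}\}+E\big\{e^{iuY_\sigma/j}\big(1-f^H_{x_\sigma}(uW_\sigma/j)\big);\ \sigma<\infty\big\}. \tag{8}$$

Lemma 1 gives $E\{Y_\sigma\}=0$ and

$$ME\{(Y_\sigma/j)^2\}\le K\eta^{2-\kappa},\qquad M\Pr\{\sigma<\infty\}\le K\eta^{-\kappa},\qquad ME\{W_\sigma/j\}=(\xi\eta)^{1-\kappa}\to1 .$$

So the first term of (8) has modulus at most $K\eta^{2-\kappa}/M$.

In the second term, the argument $z=uW_\sigma/j$ lies in $[u\eta,\,u\eta\max\rho]$. On this interval, (6) and the uniform convergence give

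$$|1-f^H_x(z)-\zeta z|\le(\omega(\eta)+o(1))z,$$

where $\omega(\eta)\to0$ as $\eta\to0$. By Cauchy–Schwarz, replacing $e^{iuY_\sigma/j}$ by $1$ changes the second term by at most

$$K\eta\,(\eta^{2-\kappa}/M)^{1/2}(\eta^{-\kappa}/M)^{1/2}=K\eta^{2-\kappa}/M.$$

Combining these estimates,

$$\limsup\big|M(1-Ee^{iuY/j})-\zeta u\big|\le K\eta+u\,\omega(\eta).$$

Let $\eta\to0$. It follows that $Ee^{iuN/j}\to e^{-\zeta u}$ for every $u>0$. Thus $N/j$ converges to the Cauchy distribution with scale $\operatorname{Re}\zeta$ and location $-\operatorname{Im}\zeta$.

*Stage 3: the denominator.* Let $G=H(1-j^{1-\kappa})$. Since $\kappa-1\sim1/(DH)$, $G$ is of order $\min(H,\log M)$, and so tends to infinity. Put $\tau=Gj$, $\sigma=\sigma_\tau$ and $\Gamma=\sum_{t<\sigma}W_t$. By Lemma 1(a), $U=\sum_m\Gamma^m$ except with probability at most $K/G$. The same lemma gives

$$E\Gamma=H(1-E\{W_\sigma\})=H\big(1-(\xi\tau)^{1-\kappa}\big). \tag{9}$$

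Since $\log(\xi\tau)\sim\log j$ and $1-e^{-y}$ is increasing and concave, $E\Gamma\sim G$.

For $t<\sigma$ with $W_t>0$, apply (9) from $x_t$ with level $\tau/W_t$. Because $H(\kappa-1)$ is bounded,

$$E\Big\{\sum_{t\le t'<\sigma}W_{t'}\,\Big|\,\mathcal F_t\Big\}\le KW_t\big(1+\log(\tau/W_t)\big)\le K\sqrt{\tau W_t}.$$

Now use Lemma 1(b) with $q=3/2$, noting that $\lambda(3/2)\to\Lambda(3/2)>1$:

$$E\Gamma^2\le K\sqrt\tau\,E\sum_{t<\sigma}W_t^{3/2}\le K\tau^{2-\kappa}\le KGM .$$

The variance of $\sum_m\Gamma^m$ is therefore at most $KGM^2=o(G^2M^2)$. Hence $U/(MG)\to1$ in probability. Finally,

$$\big(M^{1-1/\kappa}-1\big)\big(HQ^{PDW}-Q^\pi\big)=\frac Nj\cdot\frac{MG}U,$$

and the theorem follows from Stage 2. $\diamond$
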